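# Integrality Gap at Most 2 for the Maximum Duo-Preservation String Mapping Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The natural linear program for the MAX DUO-PRESERVATION STRING MAPPING problem (MPSM) was introduced through a more general graph problem, k-CMIS, on which its integrality gap is at least $k$ [Boria et al., WABI 2014]. We ask how large the gap is on strings, and prove that it is at most 2. The bound extends to instances with weights in $\{0,1\}$, where it is attained; without weights, the gap is at least 7/4. The bound follows from a min–max theorem: if at most $p$ duos can be preserved, then $p$ marks can be placed in each string so that any two equal substrings, one from each string and with $s$ duos each, together carry at least $s$ marks. The total of $2p$ marks is best possible for every $p$. The proof is topological and does not give a polynomial-time rounding. For arbitrary nonnegative weights, we give a polynomial-time algorithm whose value is within 9/4 of the linear program, improving on the best published ratio of 8/3 for the weighted problem. Finally, we give a $k$-approximation for k-CMIS, which shows that the gap there is exactly $k$.

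**Keywords:** Integrality gap, Max Duo-Preservation String Mapping Problem, Linear Programming, 2-intervals, Fixed point theorems.

## 1 Introduction

Two genomes, or two versions of a file, often consist of the same long blocks in a different order. A standard measure of their distance is given by the MIN COMMON STRING PARTITION problem [9]. Given strings $A=a_1\dots a_n$ and $B=b_1\dots b_n$, where $B$ is a permutation of $A$, it asks to cut $A$ into as few blocks as possible that can be reordered to form $B$.

The complementary problem, MAX DUO-PRESERVATION STRING MAPPING (MPSM), was introduced by Chen et al. [7]. A *duo* is a pair of consecutive letters. A *couple* is a pair $(i,j)$ with $a_ia_{i+1}=b_jb_{j+1}$, and a letter-preserving bijection $\pi$ from the positions of $A$ to those of $B$ *preserves* it if $\pi(i)=j$ and $\pi(i+1)=j+1$. The goal is to preserve as many couples as possible.

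Boria, Kurpisz, Leppänen and Mastrolilli [4] proved that MPSM is APX-hard and gave a 4-approximation. The ratio was then lowered to 3.5 [3], 3.25 [5], 2.917 [16] and $2+\varepsilon$ [8]. When each couple has a weight $w_{ij}\geqslant 0$, the published ratios are 6 [12] and 8/3 [6]. Weights in $\{0,1\}$ give the MAXIMUM CONSECUTIVE BIPARTITE MATCHING problem, which is the setting of [8].

The first algorithm for MPSM [7] rounds the following natural linear program. It has a variable $y_{ij}$ for each couple, and $x_{ij}$ is fixed to 0 unless $a_i=b_j$.

$$
\begin{array}{lll}
NLP:\quad \text{Max} & \sum w_{ij}\,y_{ij} & \\
\qquad\qquad\ \text{s.t.} & y_{ij}\leqslant x_{ij},\quad y_{ij}\leqslant x_{i+1,j+1} & \text{for every couple } (i,j),\\
& \sum_j x_{ij}=1,\quad \sum_i x_{ij}=1 & \text{for every } i, \text{ resp. every } j,\\
& x,y\geqslant 0. &
\end{array}
$$

We write LP for its value and OPT for the optimum of the instance. The *integrality gap* is the supremum of LP/OPT.

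In [7] and [4], this program is studied for a more general problem, CONSTRAINED MAXIMUM INDUCED SUBGRAPH (k-CMIS), where $k$ corresponds to the number of occurrences of a letter. It is shown in [4] that its gap on k-CMIS is at least $k$. However, that example does not come from a pair of strings. On strings, the matching argument of [4] bounds the gap by 4, while the analysis of [8] compares the algorithm only with integral solutions. To our knowledge, the question of how strong $NLP$ is on the problem it was designed for has not been raised.

We prove that $\mathrm{LP}\leqslant 2\cdot\mathrm{OPT}$ for MPSM, and more generally for weights in $\{0,1\}$. We do so by showing that $2\cdot\mathrm{OPT}$ marks can be placed on the letters so that every run of $s$ consecutive couples of weight 1 meets at least $s$ marks.

The closest earlier result is a theorem of Tardos [14]. It concerns families in which each member consists of one interval on each of two lines, and states that a family with no $p+1$ pairwise disjoint members can be pierced by $2p$ points. Applied to single couples, it guarantees only $\lceil s/2\rceil$ marks on a run of $s$ couples, and so again gives a gap of 4. The general bounds for weighted 2-intervals [1,2] also give 4. Our proof borrows its first step, balancing the pieces of the two lines by a topological argument, from the proofs of Tardos's theorem and its extensions [14,10,11,1]. The new step shows that the overlapping runs obtained in this way can be made disjoint without loss, by treating them in a suitable order.

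We begin with two small instances, which give lower bounds of 2 for weights in $\{0,1\}$ and 7/4 without weights (Section 2). We then turn to upper bounds (Section 3): a 9/4-approximation relative to LP for arbitrary nonnegative weights (Subsection 3.2), and the bound of 2 for weights in $\{0,1\}$, which is our main result (Subsection 3.3). Lastly, we give a $k$-approximation for k-CMIS, in place of the ratios $k^2$ for $k\geqslant3$ [7] and 6 for $k=3$ [4], and deduce that the gap on that problem is exactly $k$ (Section 4).

## 2 Lower Bounds on the Integrality Gap

We use two observations. First, call $j-i$ the *shift* of the couple $(i,j)$. Two couples $(i,j)$ and $(h,l)$ with different shifts cannot both be preserved if $|i-h|\leqslant1$ or $|j-l|\leqslant1$, since some position would be matched in two ways. We then say that they *conflict*.

Second, suppose that $q$ couples of weight 1 have distinct first coordinates and distinct second coordinates. Then

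$$\mathrm{LP}\geqslant q/2. \tag{1}$$

Indeed, for each of them set $y_{ij}=1/2$ and add $1/2$ to both $x_{ij}$ and $x_{i+1,j+1}$. All row and column sums of $x$ are then at most 1. The rows and the columns belonging to any one letter have the same total deficit, so $x$ can be increased to a feasible solution.

**Proposition 1.** *The integrality gap of $NLP$ is at least 2 for weights in $\{0,1\}$, and at least 7/4 for unweighted MPSM.*

*Proof.* Let $A=B=aaaaa$, and give weight 1 to the couples $(1,2)$, $(2,4)$, $(3,1)$, $(4,3)$ and weight 0 to all others. Any two of these four conflict, so $\mathrm{OPT}=1$. By (1), $\mathrm{LP}\geqslant 2$.

For the unweighted problem, let

$$A=cabcbaacdb,\qquad B=bcaabacbdc.$$

There are exactly seven couples, and their shifts are distinct:

| duo | $ca$ | $ab$ | $bc$ | $cb$ | $ba$ | $aa$ | $ac$ |
|---|---|---|---|---|---|---|---|
| position in $A$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
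| position in $B$ | 2 | 4 | 1 | 7 | 5 | 3 | 6 |

The couples $ca,ab,bc$ conflict pairwise, and so do $cb,ba,ac$. A mapping that preserves three couples must therefore preserve $aa$ and one couple from each of these triples. Since $aa$ conflicts with $ca,ab,ba,ac$, the other two must be $bc$ and $cb$, which conflict with each other. Hence $\mathrm{OPT}\leqslant2$, while $\mathrm{LP}\geqslant 7/2$ by (1). □

## 3 Upper Bounds for MAX DUO-PRESERVATION STRING MAPPING

Both upper bounds view a solution of $NLP$ as a fractional packing of common substrings. We describe this view first.

### 3.1 Preliminaries

**Definition 1.** WEIGHTED MPSM:

- ***Instance:*** *strings $A$ and $B$ of length $n$, with $B$ a permutation of $A$, and a weight $w_{ij}\geqslant0$ for each couple $(i,j)$.*
- ***Solution:*** *a permutation $\pi$ of $\{1,\dots,n\}$ with $a_i=b_{\pi(i)}$ for all $i$.*
- ***Objective:*** *maximizing the total weight of the couples preserved by $\pi$.*

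MPSM is the case where all weights equal 1.

Following [8], a *streak* of *length* $s\geqslant1$ is a sequence of couples

$$S=\big((i,j),(i+1,j+1),\dots,(i+s-1,j+s-1)\big).$$

We write $|S|=s$. The streak *occupies* positions $i,\dots,i+s$ of $A$ and $j,\dots,j+s$ of $B$, and it *aligns* $i+h$ with $j+h$ for $0\leqslant h\leqslant s$. Its weight is the sum of the weights of its couples. Two streaks are *disjoint* if they occupy no common position in either string.

*Remark 1.* Any family of pairwise disjoint streaks is preserved by some solution. The aligned positions carry equal letters, so the remaining letters of $B$ are a permutation of those of $A$ and can be matched arbitrarily.

**Lemma 1.** *Let $(x,y)$ be feasible for $NLP$ and let $Q$ be a set of couples. There are numbers $\lambda_S\geqslant0$, indexed by the streaks $S\subseteq Q$, such that:*

*(i) $\sum_{S\ni(i,j)}\lambda_S=y_{ij}$ for every $(i,j)\in Q$;*

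*(ii) for every position of $A$ or $B$, the sum of $\lambda_S$ over the streaks occupying it is at most 1.*

*Proof.* Draw $t$ uniformly from $(0,1]$, and split $\{(i,j)\in Q: y_{ij}\geqslant t\}$ into maximal streaks. Let $\lambda_S$ be the probability that $S$ is one of them. Then (i) holds.

The only couples that align $i$ with $j$ are $(i-1,j-1)$ and $(i,j)$. Hence at most one maximal streak aligns $i$ with $j$, and if one does, then $x_{ij}\geqslant t$. The expected number of maximal streaks occupying position $i$ of $A$ is therefore at most $\sum_j x_{ij}=1$. The same argument applies to $B$. □

### 3.2 A 9/4-Approximation Algorithm for WEIGHTED MPSM

The parity argument of [4] amounts to cutting both strings into segments of two letters. Segments of three letters still lead to a bipartite matching problem, because all duos of such a segment share a letter. Matchings between triplets of letters were used earlier by Brubach [5,6]. Here the triplets are disjoint, so no conflict has to be repaired afterwards.

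**Proposition 2.** *For arbitrary nonnegative weights, a solution of weight at least $\frac49\mathrm{LP}$ can be computed in $O(n^3)$ time.*

*Proof.* Fix $r,r'\in\{0,1,2\}$. Cut $A$ after every position congruent to $r$ modulo 3, and cut $B$ after every position congruent to $r'$. For a segment $I$ of $A$ and a segment $J$ of $B$, let $W_{IJ}$ be the largest weight of a streak lying within $I$ and $J$, or 0 if there is none.

Compute a maximum-weight matching between the segments of $A$ and those of $B$. By Remark 1, it gives a solution of at least the same weight. The algorithm returns the best of the nine solutions obtained in this way, and so runs in $O(n^3)$ time.

For the analysis, let $(x,y)$ be optimal for $NLP$. Apply Lemma 1 to the set $Q$ of couples $(i,j)$ with $i\not\equiv r$ and $j\not\equiv r' \pmod 3$. Each streak in $Q$ lies within one pair of segments. Let $z_{IJ}$ be the sum of $\lambda_S$ over the streaks within $I$ and $J$.

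All streaks within a given segment occupy a common position of that segment. By (ii), $z$ is therefore a fractional matching. Since the bipartite matching polytope is integral, the computed matching has weight at least

$$\sum_{I,J}z_{IJ}W_{IJ}\ \geqslant\ \sum_{(i,j)\in Q}w_{ij}y_{ij},$$

where the inequality follows from (i). Each couple belongs to $Q$ for four of the nine choices of $(r,r')$, and averaging completes the proof. □

### 3.3 A Min–Max Theorem and the Bound of 2

In this subsection all weights are in $\{0,1\}$, and *streak* means a streak whose couples all have weight 1.

A *$p$-marking* consists of two sequences of integers

$$0=\alpha_0\leqslant\alpha_1\leqslant\dots\leqslant\alpha_{p+1}=n+1,\qquad 0=\beta_0\leqslant\beta_1\leqslant\dots\leqslant\beta_{p+1}=n+1 .$$

It places marks at positions $\alpha_1,\dots,\alpha_p$ of $A$ and $\beta_1,\dots,\beta_p$ of $B$. Marks are counted with multiplicity, and those at $0$ or $n+1$ are wasted. The marking is *covering* if, for every streak $S$, the positions occupied by $S$ in the two strings carry at least $|S|$ marks in total.

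**Proposition 3.** *Every instance with weights in $\{0,1\}$ has a covering $p$-marking with $p=\mathrm{OPT}$.*

The proof takes three lemmas. For a streak of length $s$ starting with the couple $(i,j)$, let $m_h$ be the number of marks at position $i+h$ of $A$ plus the number at position $j+h$ of $B$. Call the streak *critical* if

$$m_0=m_s=0\qquad\text{and}\qquad m_1=\dots=m_{s-1}=1 .$$

**Lemma 2.** *A marking that is not covering has a critical streak.*

*Proof.* Take a shortest streak with $m_0+\dots+m_s\leqslant s-1$. If $s=1$, it is critical. Otherwise, minimality gives, for $1\leqslant h\leqslant s-1$,

$$m_0+\dots+m_h\geqslant h\qquad\text{and}\qquad m_h+\dots+m_s\geqslant s-h .$$

Adding these inequalities gives $(s-1)+m_h\geqslant s$, so $m_h\geqslant1$. As there are at most $s-1$ marks in total, the streak is critical. □

A $p$-marking divides the strings into *cells*

$$A_c=\{i:\alpha_c\leqslant i<\alpha_{c+1}\},\qquad B_c=\{j:\beta_c\leqslant j<\beta_{c+1}\},\qquad 0\leqslant c\leqslant p.$$

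A couple $(i,j)$ *uses* the cell of $A$ containing $i$ and the cell of $B$ containing $j$. A streak uses the cells used by its couples, and its two *initial cells* are those of its first couple.

From one couple of a critical streak to the next, exactly one of the two cell indices changes, and it increases by 1. This gives the following.

*Remark 2.* A prefix of length $h$ of a critical streak uses exactly $h+1$ cells. In each string, these cells have consecutive indices.

We will compare several markings at once. Cells are then identified by their names $A_c$ and $B_c$, although the positions they contain depend on the marking.

Let $\Delta=\{(u_0,\dots,u_p)\geqslant0:\sum_c u_c=1\}$. For $(u,v)\in\Delta\times\Delta$ and $\theta\in[0,1)$, define the $p$-marking $M(u,v,\theta)$ by

$$\alpha_c(\theta)=\Big\lfloor \theta+(n+1)\sum_{d<c}u_d\Big\rfloor,\qquad \beta_c(\theta)=\Big\lfloor \theta+(n+1)\sum_{d<c}v_d\Big\rfloor .$$

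This is the usual rounding to the vertices of the Freudenthal triangulation. For fixed $(u,v)$, each mark moves at most once as $\theta$ grows, and it moves one step to the right:

$$\alpha_c(\theta')\leqslant\alpha_c(\theta)\leqslant\alpha_c(\theta')+1\qquad\text{for }\theta'\leqslant\theta. \tag{2}$$

The same holds for $\beta_c$.

**Lemma 3.** *Suppose that no $p$-marking is covering. Then there are $(u,v)\in\Delta\times\Delta$, numbers $1>\theta_0>\dots>\theta_p\geqslant0$ and streaks $X_0,\dots,X_p$ such that:*

*(a) $X_r$ is critical for $M(u,v,\theta_r)$;*

*(b) each of the $2(p+1)$ cells is an initial cell of exactly one $X_r$, where the cells of $X_r$ are taken in $M(u,v,\theta_r)$.*

*Proof.* Using Lemma 2, fix one critical streak for each $p$-marking. Let $D_{cd}(u,v)$ be the measure of the set of $\theta\in[0,1)$ for which the streak fixed for $M(u,v,\theta)$ has initial cells $A_c$ and $B_d$.

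The matrix $D$ depends continuously on $(u,v)$. Indeed, if each partial sum of $u$ and $v$ changes by at most $\varepsilon$, then the marking changes only for a set of $\theta$ of measure at most $2p(n+1)\varepsilon$.

Let $f_c$ be the row sums of $D$ and $g_d$ its column sums, so that $\sum_c f_c=\sum_d g_d=1$. If $u_c=0$, then $A_c$ is empty for every $\theta$, and so $f_c=0$. Likewise, $v_d=0$ implies $g_d=0$. Put

$$\delta_c=\max\Big\{0,\ \frac1{p+1}-f_c\Big\},\qquad u'_c=\frac{u_c+\delta_c}{1+\sum_d\delta_d},$$

and define $v'$ from $v$ and $g$ in the same way. By Brouwer's theorem, the continuous map $(u,v)\mapsto(u',v')$ of $\Delta\times\Delta$ to itself has a fixed point.

At this point, $u_c\sum_d\delta_d=\delta_c$ for all $c$. Suppose that $\sum_d\delta_d>0$. Then some $f_c$ exceeds $1/(p+1)$. For this $c$ we have $\delta_c=0$, hence $u_c=0$, hence $f_c=0$, a contradiction. So all row sums of $D$ equal $1/(p+1)$, and by symmetry so do all column sums.

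Thus $(p+1)D$ is doubly stochastic. By Birkhoff's theorem, it has $p+1$ positive entries in distinct rows and columns. For each of these entries, choose a value of $\theta$ that contributes to it, together with the streak fixed for $M(u,v,\theta)$. These values are distinct, because each $\theta$ contributes to only one entry. Listing them in decreasing order proves the lemma. □

The streaks $X_r$ come from different markings, so even their first couples may conflict. The next lemma discards some of the streaks and compensates by keeping longer prefixes of the others.

**Lemma 4.** *Given streaks as in Lemma 3, there are pairwise disjoint streaks of total length at least $p+1$.*

*Proof.* Process $X_0,\dots,X_p$ in this order, that is, by decreasing $\theta_r$. The cells of $X_r$ and of its prefixes are always taken in $M(u,v,\theta_r)$. Call a cell *taken* if a previously selected prefix uses it.

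- If an initial cell of $X_r$ is taken, discard $X_r$.
- Otherwise, select the longest prefix of $X_r$ that uses no taken cell.

*Total length.* A discarded streak has an initial cell that is used by some selected prefix $Y$. By (b), this cell is not an initial cell of $Y$. By Remark 2, $Y$ uses exactly $|Y|-1$ cells besides its initial ones, and by (b) each of them accounts for at most one discarded streak. Counting selected and discarded streaks, we get

$$p+1\ \leqslant\ \sum_{Y\text{ selected}}\big(1+(|Y|-1)\big)\ =\ \sum_{Y\text{ selected}}|Y| .$$

*Disjointness.* Let $Y$ and $Y'$ be two selected prefixes, with parameters $\theta$ and $\theta'$. We show that they occupy no common position of $A$; the proof for $B$ is identical.

The cells they use in $A$ form two disjoint intervals of indices. We may therefore assume that the last cell of $Y$ is $A_{c-1}$ and the first cell of $Y'$ is $A_{c'}$, with $c\leqslant c'$. Let $e$ be the last position of $A$ occupied by $Y$, and let $i'$ be the first one occupied by $Y'$. Since $e-1\in A_{c-1}$, we have $e\leqslant\alpha_c(\theta)$. Since the first position of a critical streak is unmarked, we have $i'>\alpha_{c'}(\theta')$.

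Suppose for a contradiction that $i'\leqslant e$. Then

$$\alpha_c(\theta')\ \leqslant\ \alpha_{c'}(\theta')\ <\ i'\ \leqslant\ e\ \leqslant\ \alpha_c(\theta). \tag{3}$$

By (2), this forces $\theta>\theta'$ and $e=\alpha_c(\theta)$.

So the last position of $Y$ in $A$ is marked, and $Y$ is a proper prefix of its critical streak. Extending $Y$ by one couple would use exactly one more cell, namely $A_c$. As $Y$ was chosen as long as possible, $A_c$ had already been taken by a prefix $Y''$ with parameter $\theta''>\theta$. In particular $Y''\neq Y'$, and therefore $c'\geqslant c+1$.

The prefix $Y''$ does not use $A_{c-1}$, because $Y$ does. Hence $A_c$ is an initial cell of $Y''$, and the first position of $Y''$ in $A$ lies strictly between $\alpha_c(\theta'')$ and $\alpha_{c+1}(\theta'')$. Using (2) twice, we obtain

$$\alpha_{c'}(\theta')\ \geqslant\ \alpha_{c+1}(\theta')\ \geqslant\ \alpha_{c+1}(\theta'')-1\ \geqslant\ \alpha_c(\theta'')+1\ \geqslant\ \alpha_c(\theta)+1 .$$

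This contradicts (3). Hence $e<i'$, as required. □

*Proof of Proposition 3.* Let $p=\mathrm{OPT}$. If no $p$-marking were covering, Lemmas 3 and 4 together with Remark 1 would give a solution of weight at least $p+1$. □

**Corollary 1.** *For weights in $\{0,1\}$, the integrality gap of $NLP$ is exactly 2. For unweighted MPSM, it lies between 7/4 and 2.*

*Proof.* Let $(x,y)$ be optimal, and apply Lemma 1 to the set of couples of weight 1. Take the marking given by Proposition 3, and let $\mu(S)$ be the number of marks on the positions occupied by $S$. Then

$$\mathrm{LP}=\sum_S\lambda_S|S|\ \leqslant\ \sum_S\lambda_S\,\mu(S)\ \leqslant\ 2\cdot\mathrm{OPT}.$$

The equality is Lemma 1(i). The last inequality holds because, by Lemma 1(ii), each mark contributes at most 1 to the sum. The lower bounds are those of Proposition 1. □

*Remark 3.* The total of $2p$ marks in Proposition 3 is best possible for every $p$, even without weights and when each letter occurs at most twice. Let $A=abcadcb$ and $B=cabbcda$. The only couples are $(1,2)$, $(2,4)$ and $(3,1)$. They conflict pairwise, so $\mathrm{OPT}=1$. No position is occupied by all three, so two marks are needed. Concatenating $p$ copies over disjoint alphabets creates no new couple, and gives an instance with $\mathrm{OPT}=p$ that needs $2p$ marks.

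Corollary 1 shows that solving $NLP$ estimates OPT within a factor 2. Because its proof uses Brouwer's theorem, it does not show how to find a solution of value $\mathrm{LP}/2$ in polynomial time. We also leave open the exact gap without weights, which lies in $[7/4,\,2]$, and with arbitrary nonnegative weights, which lies in $[2,\,9/4]$.

## 4 A Tight Result on k-CONSTRAINED MAXIMUM INDUCED SUBGRAPH

We now return to the graph problem for which the lower bound of $k$ was proved, and show that this bound is the true value of the gap.

**Definition 2.** k-CONSTRAINED MAXIMUM INDUCED SUBGRAPH *(k-CMIS):*

- ***Instance:*** *a graph $(V,E)$ whose vertices are partitioned into square grids of side at most $k$, with no edge inside a grid.*
- ***Solution:*** *a set of vertices that meets each row and each column of each grid at most once.*
- ***Objective:*** *maximizing the number of edges with both endpoints in the set.*

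For this problem, $NLP$ has a variable $x_v\geqslant0$ for each vertex, and these variables sum to 1 along every row and every column. It maximizes $\sum_{e\in E}y_e$ subject to $0\leqslant y_e\leqslant x_v$ for both endpoints $v$ of $e$.

The algorithm below averages the fractional solution with the uniform one. This idea comes from LP rounding for constraint satisfaction problems [15,13].

**Proposition 4.** *There is a deterministic polynomial-time algorithm for k-CMIS that returns a solution of value at least $\mathrm{LP}/k$.*

*Proof.* Let $(x,y)$ be optimal and put $z_v=\frac12\left(x_v+\frac1k\right)$. In every grid, all row and column sums of $z$ are at most 1. For an edge $e=vv'$, the inequality of arithmetic and geometric means gives

$$z_vz_{v'}\ \geqslant\ \frac14\Big(y_e+\frac1k\Big)^2\ \geqslant\ \frac{y_e}{k}.$$

Hence $F(z)=\sum_{vv'\in E}z_vz_{v'}$ is at least $\mathrm{LP}/k$.

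Since no edge lies inside a grid, $F$ is affine in the coordinates of any one grid when the others are fixed. These coordinates form a fractional matching between the rows and the columns of that grid. One maximum-weight bipartite matching computation therefore replaces them by a 0/1 matching without decreasing $F$. After doing this for each grid in turn, we have a solution, and $F$ is its number of edges. □

### 4.1 Integrality Gap of *NLP* and of the Configuration LP

The configuration LP of [4], denoted by $CLP$, requires in addition that in each grid $x$ be a convex combination of permutation matrices.

**Corollary 2.** *On every instance of k-CMIS, the programs $NLP$ and $CLP$ have the same value. For every $k$, their integrality gap is exactly $k$.*

*Proof.* By Birkhoff's theorem, every doubly stochastic matrix satisfies the additional requirement, so the two values coincide. Proposition 4 bounds the gap by $k$.

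The matching lower bound is the example of [4], in which two $k\times k$ grids are joined by all $k^4$ possible edges. Setting every vertex and edge variable to $1/k$ gives value $k^3$, while a solution induces at most $k^2$ edges. □
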